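# Synthetic Outcome Riesz Representers: Any Learner, Any Functional, and the Risk of Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for causal parameters rely on an estimate of the Riesz representer, a function for which no outcome is observed. Existing guarantees for such estimates have three limitations: (i) each is tied to a particular estimator, (ii) outside of kernel spaces they typically assume that a counterfactual function class is small, and (iii) they leave open whether a Riesz representer can be harder to learn than a regression.

I prove that it cannot, up to a constant factor in sample size. Given any regression algorithm and any mean square continuous functional, I construct an estimator that chooses synthetic outcomes for the algorithm. Its generalization error is within a factor arbitrarily close to one of the error that the algorithm would attain from noisy observations of the representer. The bound holds distribution by distribution, allows mis-specification, and involves no complexity measure. Consequently, for every bounded function class and every family of designs, Gaussian regression is the least favorable Riesz problem. In general, the reduction must call the algorithm exponentially many times. I give polynomial time versions for linear smoothers and, for the usual causal functionals, for any algorithm with an oracle inequality.

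## 1 Introduction

Debiased machine learning estimates a causal parameter from two functions, a regression and a Riesz representer. The regression may be fit by any algorithm, because outcomes are observed. The representer has no outcome, so each algorithm has been redesigned and reanalyzed around a special loss.

These analyses usually control two complexities: that of the function class, and that of its counterfactual image under the functional. Singh (2021) discovered that, in a reproducing kernel Hilbert space (RKHS), the second condition is redundant. Mean square continuity bounds the counterfactual effective dimension by the actual effective dimension, so the kernel ridge Riesz representer converges at the rate of kernel ridge regression. The proof is a trace inequality, which is special to Hilbert spaces. Is the conclusion special to them as well?

The main contribution of this paper is to show that the conclusion is universal. Every regression learner has a Riesz counterpart with essentially the same risk, for every mean square continuous functional. The learner is a black box: it may be a greedy forest, a network trained by gradient descent, or a pretrained model. Whatever rate, adaptivity, or consistency it enjoys in regression passes to the representer.

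The natural extension of the trace inequality is false. Counterfactual Rademacher complexity can be large when actual Rademacher complexity is small, and minimizing the empirical Riesz loss can then fail. I therefore measure complexity in the space of the learner's *inputs*. The estimator searches over vectors of synthetic outcomes. A cross validation penalty ensures that any vector which appears to fit well is close to the true values of the representer.

As a secondary contribution, I determine when the reduction is tractable. Exponentially many calls to the learner are unavoidable in general. Linear smoothers admit a stochastic gradient procedure. For treatment and policy effects, a learner with an oracle inequality needs only logarithmically many calls.

Section 2 discusses related work, and Section 3 states the assumptions. Section 4 defines the estimator. Section 5 gives the main result and its consequences, and Section 6 proves it. Section 7 studies computation.

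## 2 Related work

I build on direct estimation of Riesz representers (Chernozhukov, Newey and Singh, 2022). For general function classes, Chernozhukov, Newey, Singh and Syrgkanis (2020) and Chernozhukov, Newey, Quintas-Martínez and Syrgkanis (2021) bound generalization error by the critical radii of both the class and its counterfactual image. Hirshberg and Wager (2021) place analogous conditions on balancing weights. For some functionals, including the average treatment effect, a contraction argument controls the counterfactual class, but the guarantees remain specific to those estimators.

Other works adapt individual algorithms, such as forests (Chernozhukov, Newey, Quintas-Martínez and Syrgkanis, 2022), nearest neighbors (Lin, Ding and Han, 2023), and boosting (Lee and Schuler, 2025). See Bruns-Smith (2026) and Chen, Cheng and Fang (2026) for recent treatments of the Riesz loss. Gu, Yin, Cai and Fan (2026) sharpen the error of the causal parameter for black box classes, measured by critical radii. Singh (2021) is the closest work, and it covers one learner. I am not aware of an earlier result that transfers the risk of an arbitrary learner.

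The closest idea in learning theory is due to Hopkins, Kane, Lovett and Mahajan (2022), who run a learner on all labelings of a sample and then select among the outputs. Their sample complexity grows with the number of labelings. The penalty introduced here removes that cost, which is what preserves the learner's rate. Bartl and Mendelson (2025) replace Rademacher complexity with Gaussian complexity for squared loss over convex classes. Birgé (1983) and Yang and Barron (1999) express minimax risk through metric entropy. My argument uses neither a function class nor a cover.

Several tools are borrowed. Truncated loss differences and min-max selection come from Audibert and Catoni (2011), Catoni (2012), and Baraud, Birgé and Sart (2017). Change of measure with a prior that depends on the unknown distribution comes from Catoni (2007). Optimizing labels through a learner appears in dataset distillation (Nguyen, Chen and Lee, 2021).

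## 3 Key assumptions and main results

### 3.1 Warm up: Balancing weights

For the average treatment effect, the Riesz representer is the balancing weight $D/\pi_0(X)-(1-D)/\{1-\pi_0(X)\}$, where $D$ is the treatment and $\pi_0$ is the propensity score. Any learner can estimate it, by regressing $D$ on $X$ and inverting. This shortcut relies on an explicit formula and on a variable that serves as an outcome. A general functional provides neither.

### 3.2 Generalizing from balancing weights to Riesz representers

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, which includes regressors $W\sim P$ with values in $\mathcal W$. Write $\|\cdot\|$ for the $L_2(P)$ norm and $\mathcal B$ for the measurable functions from $\mathcal W$ to $[-1,1]$. The causal parameter is $\theta_0=\mathbb E\{m(Z,\gamma_0)\}$, where $m$ is a known formula and $\gamma_0(W)=\mathbb E(Y\mid W)$.

**Assumption 1 (Mean square continuity, with slack).** There are a set $\mathcal G\subset\mathcal B$, a function $\alpha_0\in L_2(P)$, a known constant $\bar M$, and $\epsilon\ge0$ such that, for all $f,g\in\mathcal G$,
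$$
\mathbb E\{m(Z,f)\}=\mathbb E\{\alpha_0(W)f(W)\},\qquad
\mathbb E[\{m(Z,f)-m(Z,g)\}^2]\le\bar M(\|f-g\|^2+\epsilon^2).
$$

In the *standard case*, $m(z,f)$ is linear in $f$ and $\mathbb E\{m(Z,f)^2\}\le\bar M\|f\|^2$ for all $f\in L_2(P)$. This is Assumption 1 of Singh (2021), and it covers treatment and policy effects under overlap. It implies the condition above with $\mathcal G=\mathcal B$, $\epsilon=0$, and $\|\alpha_0\|^2\le\bar M$. The slack $\epsilon$ accommodates average derivatives.

The interval $[-1,1]$ is a normalization, since dividing $m$ by a constant divides $\alpha_0$ by that constant. Neither $m$ nor $\alpha_0$ is assumed to be bounded.

### 3.3 Learner notation and key assumptions

A *channel* is a family of outcome distributions $(Q_u)_{u\in[-1,1]}$. A *learner* $\mathcal A$ maps $k$ pairs $(w_i,y_i)$, and possibly an independent random seed, to a function. For $f\in\mathcal B$, its regression risk is
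$$
R_k(f)=\mathbb E\big\|\mathcal A\{(W_i,Y_i)_{i\le k}\}-f\big\|^2,\qquad W_i\overset{iid}{\sim}P,\quad Y_i\mid W_i\sim Q_{f(W_i)}.
$$

**Assumption 2 (Channel and learner).** For some $\sigma>0$, $\mathrm{KL}(Q_u\|Q_{u'})\le(u-u')^2/(2\sigma^2)$ for all $u,u'$. The learner takes values in $\mathcal G$. Its output, and $m$ evaluated at its output, are jointly measurable in all arguments.

The analyst chooses the channel. The Gaussian channel is $Q_u=\mathcal N(u,\sigma^2)$. The binary channel is $Q_u=\mathrm{Bernoulli}(1/2+u/4)$, for which the $\chi^2$ bound on divergence gives $\sigma^2=3/2$. In the standard case, clipping places any learner in $\mathcal G$ without raising its risk.

The benchmark is the *oracle risk*
$$
\mathcal O_k=\inf_{f\in\mathcal B}\big\{\|f-\alpha_0\|+R_k(f)^{1/2}\big\}^2 .
$$
If $\alpha_0\in\mathcal B$, then $\mathcal O_k\le R_k(\alpha_0)$, the risk of the learner when it is shown noisy values of the representer. The infimum allows for mis-specification: it suffices that the learner does well at some function near $\alpha_0$.

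### 3.4 Preview of main results

In the standard case, Theorem 1 gives $\mathbb E\|\hat\alpha-\alpha_0\|^2\le(1+24\delta)\mathcal O_k$ from a sample of order $k\{1+(1+\bar M)/\sigma^2\}/\delta^3$. Corollary 1 shows that this is minimax optimal for every class, up to the constant in the sample size. Theorems 2–4 describe the computational cost.

## 4 Synthetic outcome Riesz representers

### 4.1 The usual loss is not enough

The Riesz loss is $\ell(z,f)=f(w)^2-2m(z,f)$. Write $e(f)=\|f-\alpha_0\|^2$. Assumption 1 gives
$$
\mathbb E\{\ell(Z,f)-\ell(Z,g)\}=e(f)-e(g).
$$
One might hope that mean square continuity controls the empirical loss uniformly over any simple class, as it does in an RKHS.

**Proposition 1 (No general counterfactual complexity bound).** For each $n\ge2$, there are a functional in the standard case with $\bar M=1$ and a class $\mathcal F\subset\mathcal B$ containing $\alpha_0$, with $|\mathcal F|\le 65n^2$, such that:

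1. the Rademacher complexity of $\{m(\cdot,f):f\in\mathcal F\}$ is at least $3$;
2. with probability at least $15/16$, every minimizer of the empirical Riesz loss over $\mathcal F$ has squared error $1$.

Least squares over this class has regression risk $O(n^{-1}\log n)$. A different estimator is therefore needed. I defer the proof to Appendix A.

### 4.2 General criterion

Fix $\delta\in(0,1/4]$ and set
$$
S=1+\lceil8/\sigma^2\rceil,\qquad N=Sk,\qquad \tau=16(1+\bar M)/\delta .
$$
Split the first $N$ observations into blocks $I_1,\dots,I_S$ of size $k$. Only their regressors are used. Let $\hat{\mathbb E}$ average over the remaining $n_1=n-N$ validation observations. Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$.

A vector $v\in[-1,1]^N$ is a guess at the values $\alpha_0(W_1),\dots,\alpha_0(W_N)$. Draw a block $b$ uniformly, draw synthetic outcomes $Y_i^*\sim Q_{v_i}$ for $i\in I_b$, and let $f_{v,b}$ be the learner's output on $(W_i,Y_i^*)_{i\in I_b}$. Write $\mathbb E^*$ for expectation over the block, the synthetic outcomes, and the seed, holding the data fixed.

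**Definition 1 (Synthetic outcome Riesz representer).** Define the cross validation penalty and the clipped loss comparison
$$
\mathrm{CV}(v)=\mathbb E^*\Big[\frac1{N-k}\sum_{i\le N,\ i\notin I_b}\{f_{v,b}(W_i)-v_i\}^2\Big],
\qquad
T(v,v')=\mathbb E^*\hat{\mathbb E}\big[\ell(Z,f_{v,b})-\ell(Z,f'_{v',b})\big]_\tau ,
$$
where $f_{v,b}$ and $f'_{v',b}$ are drawn independently given $b$. Let
$$
\Gamma(v,v')=T(v,v')+\delta\,\mathrm{CV}(v)-\delta\,\mathrm{CV}(v').
$$
The estimator is
$$
\hat\alpha=\mathbb E^*(f_{\hat v,b}),\qquad \hat v\in\arg\min_v\max_{v'}\Gamma(v,v').
$$

The integrands are bounded. By Pinsker's inequality, the law of the synthetic outcomes is continuous in $v$ in total variation. Hence $\Gamma$ is continuous on a compact set, and a measurable $\hat v$ exists. Since clipping is odd, $\Gamma(v,v')=-\Gamma(v',v)$.

In words, the estimator seeks outcomes on which the learner produces a function with low Riesz loss, and which the learner can itself predict out of sample.

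## 5 Generalization error with mis-specification

### 5.1 Main result

**Theorem 1 (Every learner has a Riesz counterpart).** Suppose Assumptions 1 and 2 hold, $\delta\in(0,1/4]$, and
$$
n\ge Sk+\frac{32(1+\bar M)}{\sigma^2\delta^3}\,k .
$$
Then
$$
\mathbb E\|\hat\alpha-\alpha_0\|^2\le(1+24\delta)\,\mathcal O_k+2\delta\epsilon^2 .
$$

The proof is in Section 6. The bound is nonasymptotic and has no logarithmic factor. When $\epsilon=0$, it has no additive remainder.

**Remark 1 (Adaptivity is inherited).** The estimator does not use $P$, $\mathcal O_k$, or $\epsilon$. If the learner adapts to smoothness, sparsity, or intrinsic dimension, so does $\hat\alpha$. Tuning by ordinary cross validation may be included in $\mathcal A$. A universally consistent learner (Stone, 1977) yields a consistent estimator of every bounded representer in the standard case.

**Remark 2 (Kernel ridge Riesz representers).** Taking $\mathcal A$ to be clipped kernel ridge regression gives the kernel ridge regression rate when $\alpha_0$ is in the RKHS, without a bounded counterfactual kernel. Under mis-specification, Singh (2021) bounds the distance to the best RKHS approximation. Theorem 1 instead bounds the distance to $\alpha_0$, with a leading constant near one on the approximation error.

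### 5.2 Regression is least favorable

Let $\mathcal F\subset\mathcal B$ be any class and let $\mathcal P$ be any family of designs. Denote by $\mathrm{Gauss}(k,\sigma^2)$ and $\mathrm{Bin}(k)$ the minimax values of $R_k(f)$, over $f\in\mathcal F$ and $P\in\mathcal P$, for the Gaussian and binary channels.

For a formula $m$, consider the minimax value of $\mathbb E\|\hat\alpha-\alpha_0\|^2$ over all laws of $Z$ in the standard case with constant $\bar M$, $P\in\mathcal P$, and $\alpha_0\in\mathcal F$. Let $\mathrm{Riesz}(n,\bar M)$ be its supremum over formulas.

**Corollary 1 (Minimax equivalence).** Let $\bar M\ge4$ and $\delta\in(0,1/4]$. Whenever the sample sizes on the right are positive,
$$
\mathrm{Gauss}(n,\bar M-1)\le\mathrm{Riesz}(n,\bar M)\le(1+24\delta)\,\mathrm{Gauss}\big(\lfloor\delta^3n/97\rfloor,\bar M-1\big),
$$
$$
\mathrm{Bin}(n)\le\mathrm{Riesz}(n,\bar M)\le(1+24\delta)\,\mathrm{Bin}\big(\lfloor\delta^3n/\{22(1+\bar M)\}\rfloor\big).
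$$

No convexity, entropy, or regularity of $(\mathcal F,\mathcal P)$ is required. The first line identifies $\bar M$ as a noise variance. In the second line, $\mathrm{Bin}$ is the risk of estimating a propensity score $1/2+f/4$. Thus no Riesz problem is essentially harder than the one in Section 3.1.

### 5.3 Beyond the standard case

Average derivatives are not mean square continuous on $L_2(P)$. They do satisfy Assumption 1 on smooth functions.

**Corollary 2 (Average derivatives).** Let $W$ have a continuously differentiable density on the $p$-dimensional torus, bounded above and away from zero. Let $m(z,f)=\partial_1f(w)$, rescaled so that $\alpha_0\in\mathcal B$. Let $\mathcal G\subset\mathcal B$ consist of continuously differentiable functions in a fixed Sobolev ball of order $s>1$. Suppose a learner with values in $\mathcal G$ has $R_k(\alpha_0)\le Ck^{-q}$ for the Gaussian channel with $\sigma=1$. Then, for suitable $\bar M$ and $k$,
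$$
\mathbb E\|\hat\alpha-\alpha_0\|^2=O\{n^{-qs/(s+q)}\}.
$$

For $q=2s/(2s+p)$, this is $n^{-2s/(2s+p+2)}$, the classical rate for the first derivative of a density with $s+1$ derivatives (Stone, 1980). A learner that exploits lower dimensional structure has a larger $q$, and the representer inherits the gain.

### 5.4 Semiparametric inference

Split the sample into two halves. Estimate $(\hat\gamma,\hat\alpha)$ on one half and evaluate the scores $m(Z,\hat\gamma)+\hat\alpha(W)\{Y-\hat\gamma(W)\}$ on the other. Then exchange the halves. Let $\hat\theta$ and $\hat\varsigma^2$ be the sample mean and variance of the $n$ scores. Let $\varsigma^2$ be the variance of the score at $(\gamma_0,\alpha_0)$.

**Corollary 3 (Inference with any two learners).** Consider a fixed distribution in the standard case, with $\gamma_0\in L_2(P)$, $\alpha_0\in\mathcal B$, bounded $\mathrm{var}(Y\mid W)$, and $\varsigma>0$. Take $k\asymp n$ satisfying the condition of Theorem 1 on each half. Suppose
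$$
\mathcal O_k=o(1),\qquad\|\hat\gamma-\gamma_0\|=o_p(1),\qquad n\,\mathcal O_k\|\hat\gamma-\gamma_0\|^2=o_p(1).
$$
Then $n^{1/2}(\hat\theta-\theta_0)/\hat\varsigma\leadsto\mathcal N(0,1)$.

The argument is that of Chernozhukov, Newey and Singh (2023). What is new is that both rate conditions concern ordinary regression. Appendix B proves the corollaries.

## 6 Proof via the synthetic outcome distance

Fix any $f^\circ\in\mathcal B$ and let $v_i^\circ=f^\circ(W_i)$. Define the *synthetic outcome distance* and the average error
$$
d(v)=\frac1N\sum_{i\le N}(v_i-v_i^\circ)^2,\qquad U(v)=\mathbb E^*\{e(f_{v,b})\}.
$$

The distance $d(v)$ plays the role of the counterfactual effective dimension. There are three steps: (i) bound the error of the loss comparison by $d$, (ii) bound $d$ by the penalty and $U$, and (iii) combine the bounds through the min-max criterion.

Let $\rho_{v,b}$ be the law of the synthetic outcomes and seed in block $b$. Assumption 2 gives
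$$
\frac1S\sum_{b=1}^S\mathrm{KL}(\rho_{v,b}\|\rho_{v^\circ,b})\le\frac{k\,d(v)}{2\sigma^2}.\tag{1}
$$

**Lemma 1 (Change of measure).** Let $F(x)$ be a bounded, jointly measurable random function with $\mathbb E\,e^{F(x)}\le1$ for every $x$. Let $\pi$ be a nonrandom probability measure. There is a random variable $\xi$ with $\mathbb E\xi\le0$ such that $\int F\,d\rho\le\mathrm{KL}(\rho\|\pi)+\xi$ for all probability measures $\rho$ simultaneously.

*Proof.* Take $\xi=\log\int e^F d\pi$. The inequality is the Donsker–Varadhan inequality. Jensen's inequality and Fubini's theorem give $\mathbb E\xi\le0$. ∎

**Lemma 2 (Counterfactual deviations).** Under the conditions of Theorem 1, there is $\xi_1$ with $\mathbb E\xi_1\le0$ such that, for all $v,v'$,
$$
T(v,v')\le(1+\delta)U(v)-(1-\delta)U(v')+\frac{\delta\epsilon^2}2+\frac{\delta^2}4\{d(v)+d(v')\}+\xi_1 .
$$

*Proof.* Fix $f,g\in\mathcal G$ and let $\Delta=\ell(Z,f)-\ell(Z,g)$. Since $|f^2-g^2|\le2|f-g|$, Assumption 1 gives
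$$
\mathbb E\Delta^2\le8(1+\bar M)(\|f-g\|^2+\epsilon^2)\le\frac{\tau\delta}2\{2e(f)+2e(g)+\epsilon^2\}.
$$
For every real $x$, $\exp([x]_1)\le1+x+x^2$. Apply this to $x=\Delta/\tau$ and use $\mathbb E\Delta=e(f)-e(g)$:
$$
\mathbb E\exp([\Delta]_\tau/\tau)\le\exp\big[\{(1+\delta)e(f)-(1-\delta)e(g)+\delta\epsilon^2/2\}/\tau\big].
$$
The validation observations are independent, so $\mathbb E\,e^F\le1$ for
$$
F=\frac{n_1}\tau\Big\{\hat{\mathbb E}[\Delta]_\tau-(1+\delta)e(f)+(1-\delta)e(g)-\frac{\delta\epsilon^2}2\Big\}.
$$

Condition on $W_1,\dots,W_N$. Regard $F$ as a function of a block $b$ and two sets of synthetic outcomes and seeds, which determine $f$ and $g$. Apply Lemma 1, where $\pi$ draws $b$ uniformly and then draws from $\rho_{v^\circ,b}\otimes\rho_{v^\circ,b}$, while $\rho$ uses $\rho_{v,b}\otimes\rho_{v',b}$. By (1),
$$
\mathrm{KL}(\rho\|\pi)\le k\{d(v)+d(v')\}/(2\sigma^2).
$$
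Multiply the resulting inequality by $\tau/n_1$. The sample size condition gives $\tau k/(2\sigma^2n_1)\le\delta^2/4$. ∎

The distance $d(v)$ is unobserved, and it may be of order one. The next lemma is the key step: the distance is small whenever $v$ is both predictable and accurate.

**Lemma 3 (The penalty controls the distance).** Under Assumption 2, there is $\xi_2$ with $\mathbb E\xi_2\le0$ such that, for all $v$,
$$
d(v)\le4\,\mathrm{CV}(v)+16\,U(v)+16\,e(f^\circ)+\xi_2 .
$$

*Proof.* Let $\|\cdot\|_{-b}$ be the empirical $L_2$ norm over the $N-k$ regressors in blocks other than $b$. Each index lies outside exactly $S-1$ blocks, so $d(v)=S^{-1}\sum_b\|v-v^\circ\|_{-b}^2$. Therefore
$$
d(v)\le2\,\mathrm{CV}(v)+2\,\mathbb E^*\|f_{v,b}-f^\circ\|_{-b}^2 .\tag{2}
$$

Fix $b$ and condition on the regressors in block $b$. For fixed $f\in\mathcal B$, the variable $X=\{f(W)-f^\circ(W)\}^2$ lies in $[0,4]$, so $e^{X/4}\le1+X/2$. Hence $\mathbb E\,e^{F_b}\le1$ for
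$$
F_b=(N-k)\Big\{\tfrac14\|f-f^\circ\|_{-b}^2-\tfrac12\|f-f^\circ\|^2\Big\}.
$$
Regard $F_b$ as a function of the synthetic outcomes and seed that determine $f$. The measure $\rho_{v^\circ,b}$ depends only on block $b$, so Lemma 1 applies with $\pi=\rho_{v^\circ,b}$. Average over $b$ and use (1). For some $\xi$ with $\mathbb E\xi\le0$, and all $v$,
$$
\mathbb E^*\|f_{v,b}-f^\circ\|_{-b}^2\le2\,\mathbb E^*\|f_{v,b}-f^\circ\|^2+\frac4{N-k}\Big\{\frac{k\,d(v)}{2\sigma^2}+\xi\Big\}.
$$
Also $\mathbb E^*\|f_{v,b}-f^\circ\|^2\le2U(v)+2e(f^\circ)$. Substituting into (2),
$$
d(v)\le2\,\mathrm{CV}(v)+8U(v)+8e(f^\circ)+\frac{4\,d(v)}{\sigma^2(S-1)}+\frac{8\xi}{N-k}.
$$
By the choice of $S$, the coefficient of $d(v)$ on the right is at most $1/2$. Rearranging gives the result. ∎

*Proof of Theorem 1.* I proceed in three steps.

1. **Combining the lemmas.** Let $\Phi(v)=U(v)+\delta\,\mathrm{CV}(v)$. Since $4\delta^2\le\delta$, Lemma 3 gives
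$$
\tfrac{\delta^2}4d(v)\le\delta\Phi(v)+4\delta^2e(f^\circ)+\tfrac{\delta^2}4\xi_2 .
$$
Insert this bound into Lemma 2. For all $v,v'$,
$$
\Gamma(v,v')\le(1+2\delta)\Phi(v)-(1-2\delta)\Phi(v')+\Xi,\tag{3}
$$
where $\Xi=\delta\epsilon^2/2+8\delta^2e(f^\circ)+\xi_1+\delta^2\xi_2/2$.

2. **Min-max selection.** Let $v^\dagger$ minimize the continuous function $\Phi$. By the definition of $\hat v$ and (3),
$$
\Gamma(\hat v,v^\dagger)\le\max_{v'}\Gamma(v^\dagger,v')\le4\delta\,\Phi(v^\dagger)+\Xi .
$$
By antisymmetry and (3),
$$
\Gamma(\hat v,v^\dagger)\ge(1-2\delta)\Phi(\hat v)-(1+2\delta)\Phi(v^\dagger)-\Xi .
$$
Since $\Phi(v^\dagger)\le\Phi(v^\circ)$, these bounds imply
$$
(1-2\delta)\Phi(\hat v)\le(1+6\delta)\Phi(v^\circ)+2\Xi .
$$

3. **Collecting results.** At $v^\circ$, each block is a regression sample with target $f^\circ$, independent of the other blocks. Hence $\mathbb E\,\mathrm{CV}(v^\circ)=R_k(f^\circ)$. By Minkowski's inequality,
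$$
\mathbb E\,U(v^\circ)\le O^\circ:=\{\|f^\circ-\alpha_0\|+R_k(f^\circ)^{1/2}\}^2 .
$$
By Jensen's inequality, $\|\hat\alpha-\alpha_0\|^2\le U(\hat v)\le\Phi(\hat v)$. For $\delta\le1/4$, we have $(1+6\delta)/(1-2\delta)\le1+16\delta\le5$ and $1/(1-2\delta)\le2$. Thus
$$
\mathbb E\|\hat\alpha-\alpha_0\|^2\le(1+16\delta)O^\circ+5\delta R_k(f^\circ)+8\delta e(f^\circ)+2\delta\epsilon^2\le(1+24\delta)O^\circ+2\delta\epsilon^2 .
$$
The estimator does not depend on $f^\circ$, so we may take the infimum. ∎

## 7 Computation

Appendix C contains the proofs for this section.

### 7.1 Exponentially many calls are necessary

With the binary channel and a deterministic learner, Definition 1 uses $7\cdot2^k$ calls, one for each labeling of each block. Exponential cost is unavoidable, even for a simple policy effect.

Let $Z=(W,\tilde W)$, where $\tilde W$ is drawn from a counterfactual distribution of the regressors, and let $m(z,f)=f(\tilde w)-f(w)$.

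**Theorem 2 (Lower bound on calls).** For every $k$ and $n$, there is a family of instances, each consisting of a law of $Z$ and a learner for the binary channel, with the following properties.

1. All instances share the same known $P$. Each is in the standard case with $\bar M=6$, $\alpha_0\in\mathcal B$, and $R_k(\alpha_0)\le2e^{-k/128}$.
2. Every procedure that sees $n$ observations and makes at most $e^{k/512}/8$ calls to the learner, on inputs of its choice, has $\mathbb E\|\hat\alpha-\alpha_0\|^2\ge1/4$ on some instance.

On these instances, Theorem 1 attains risk $14e^{-k/128}$ from $O(k)$ observations. Tractability therefore requires some structure. I give two sufficient conditions.

### 7.2 Linear smoothers, for any functional

Suppose the learner outputs $a(\cdot)^\top y$. The weight functions $a=(a_1,\dots,a_k)$ depend only on the design and seed, and $\sum_i|a_i(w)|\le\Lambda$ for all $w$. Examples include nearest neighbors, local averages, and Mondrian forests. Define $R_k$ and $\mathcal O_k$ for the unclipped smoother and the Gaussian channel with $\sigma=1$.

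**Definition 2 (Gradient descent on outcomes).** Set $g_0=0$, $\eta=1/\{4(\Lambda^2+\bar M)\}$, and $t_0=\lceil2k/\eta\rceil$. For $j=1,\dots,J$:

1. Take $k$ fresh regressors $W_i$ and form their weights $a$. Let $v_1$ have entries $[g_{j-1}(W_i)]_1$.
2. For $t=1,\dots,t_0$, take a fresh observation $Z'_t$ and update, clipping each coordinate,
$$
v_{t+1}=\big[v_t-2\eta\{a(W'_t)a(W'_t)^\top v_t-m(Z'_t,a)\}\big]_1 .
$$
3. Set $g_j=a^\top\bar v$, where $\bar v=t_0^{-1}\sum_{t\le t_0}v_t$.

**Theorem 3 (Linear smoothers).** In the standard case, $\mathbb E\|g_J-\alpha_0\|^2\le3\,\mathcal O_k+2^{-J}\bar M$.

The procedure uses $J(k+t_0)$ observations. With $J$ of order $\log k$, it preserves any polynomial rate up to a logarithmic factor.

### 7.3 Stable learners, for pointwise functionals

Most causal functionals are signed averages of counterfactual evaluations.

**Assumption 3 (Pointwise functional).** From $Z$, one can draw $(\tilde W,\tilde A)$ such that $\mathbb E\{\tilde Af(\tilde W)\}=\mathbb E\{\alpha_0(W)f(W)\}$ for all bounded $f$. Moreover, $|\tilde A|\le\Lambda$, and $\tilde W$ has a density $\omega\le\bar\omega$ with respect to $P$.

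For the average treatment effect, toss a fair coin $\tilde D$ and take $\tilde W=(\tilde D,X)$ and $\tilde A=4\tilde D-2$. Policy effects are similar.

**Assumption 4 (Stable learner).** The learner takes values in $\mathcal B$. There are $\kappa\ge1$ and $r_k$ with the following property, where $\lambda=1/(4\bar\omega\sqrt\kappa)$. Consider any i.i.d. sample of size $k$ whose design has density in $[3/4,5/4]$ with respect to $P$, and whose outcomes are bounded by $1+\Lambda/\lambda$. If its regression function is $f'$, then
$$
\mathbb E\|\mathcal A-\alpha_0\|^2\le\kappa\|f'-\alpha_0\|^2+r_k .
$$

By the triangle inequality, this follows from an ordinary regression oracle inequality over a class $\mathcal F$, valid for these designs with a fixed leading constant. Then $r_k$ is of the order of the regression rate plus $\inf_{f\in\mathcal F}e(f)$. No condition is placed on a counterfactual class.

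**Definition 3 (Iterated regression).** Set $g_0=0$. For $j=1,\dots,J$, convert each of $k$ fresh observations independently into
$$
(W^*,Y^*)=\begin{cases}\big(W,\ -\lambda g_{j-1}(W)/(1-\lambda)\big)&\text{with probability }1-\lambda,\\[2pt]\big(\tilde W,\ g_{j-1}(\tilde W)+\tilde A/\lambda\big)&\text{with probability }\lambda.\end{cases}
$$
Let $g_j$ be the learner's output on these pairs.

**Theorem 4 (Logarithmically many calls).** Under Assumptions 3 and 4,
$$
\mathbb E\|g_J-\alpha_0\|^2\le\tfrac98\,r_k+9^{-J}\Lambda^2\bar\omega .
$$

Augmenting the data with counterfactual points follows Lee and Schuler (2025). Making those points rare turns each round into a nearly well specified regression, so unmodified regression software suffices.

## 8 Discussion

Mean square continuity alone makes a Riesz representer as learnable as a regression. Beyond the RKHS, the counterfactual complexity conditions in earlier work belong to particular estimators, and can be removed by changing the estimator.

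The general estimator is not practical, and I have not optimized its constants. The optimality in Corollary 1 is over functionals, so an individual functional may be easier. Future work may identify further learners with tractable reductions, and may remove the need for a known bound $\bar M$.

## A Deferred proof from Section 4

*Proof of Proposition 1.* Let $L$ be the smallest power of two with $L\ge16n^2$. Let $Z=(W,\zeta)$, where $W$ is uniform on $\{1,\dots,L\}$ and $\zeta$ is an independent fair sign. Let $h_1,\dots,h_L$ be the Walsh basis, which is orthonormal in $L_2(P)$ and takes values $\pm1$. Define
$$
m(z,f)=\zeta\sqrt L\,\langle f,h_w\rangle,\qquad\mathcal F=\{0,\pm h_1,\dots,\pm h_L\}.
$$
Parseval's identity gives $\mathbb E\{m(Z,f)^2\}=\|f\|^2$. The sign $\zeta$ gives $\alpha_0=0$.

With probability at least $1-n/L\ge15/16$, the value $W_1$ is not repeated in the sample. On this event, $f=\zeta_1h_{W_1}$ has $m(Z_1,f)=\sqrt L\ge4n$ and $m(Z_i,f)=0$ for $i>1$. Since $\mathcal F$ is symmetric, the Rademacher complexity is at least $4\cdot15/16>3$.

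On the same event, the empirical loss of $f$ is at most $1-8<0$. Hence zero is not a minimizer, and every other member of $\mathcal F$ has norm one. ∎

## B Deferred proofs from Section 5

*Proof of Corollary 1.* For the upper bounds, apply Theorem 1 with $f^\circ=\alpha_0$ to a clipped learner whose risk is arbitrarily close to minimax.

For the Gaussian channel with $\sigma^2=\bar M-1$, we have $S\le9$ and $(1+\bar M)/\sigma^2\le3$. For the binary channel, $S=7$ and $32/\sigma^2=64/3$. Since $\delta^{-3}\ge64$, the stated values of $k$ satisfy the sample size condition.

For the lower bounds, regression is a special case. Under the Gaussian channel, $m(z,g)=yg(w)$ has representer $f$ and $\mathbb E(m^2)\le\bar M\|g\|^2$. Under the binary channel, $m(z,g)=(4y-2)g(w)$ has representer $f$ and $\mathbb E(m^2)=4\|g\|^2$. ∎

*Proof of Corollary 2.* Integration by parts shows that $\alpha_0$ is proportional to the first partial derivative of the log density. Let $h=f-g$ with $f,g\in\mathcal G$. Hölder's inequality for Fourier coefficients and the density bounds give, for every $\epsilon>0$,
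$$
\|\partial_1h\|^2\le C\|h\|^{2-2/s}\le C\epsilon^{-2/s}(\|h\|^2+\epsilon^2).
$$
Thus Assumption 1 holds with $\bar M=C\epsilon^{-2/s}$. Take $\epsilon^2=n^{-qs/(s+q)}$ and $\delta=1/4$. Theorem 1 then allows $k\asymp n/\bar M\asymp n^{s/(s+q)}$, for which $k^{-q}\asymp\epsilon^2$. ∎

*Proof of Corollary 3.* Write $\Delta_\gamma=\hat\gamma-\gamma_0$ and $\Delta_\alpha=\hat\alpha-\alpha_0$. Theorem 1 gives $\mathbb E\|\Delta_\alpha\|^2\le7\mathcal O_k$. The estimated score minus the true score is
$$
m(Z,\Delta_\gamma)-\hat\alpha(W)\Delta_\gamma(W)+\Delta_\alpha(W)\{Y-\gamma_0(W)\}.
$$
Conditional on the training half, its mean is $-\langle\Delta_\alpha,\Delta_\gamma\rangle=o_p(n^{-1/2})$. Since $|\hat\alpha|\le1$, its second moment is $O(\|\Delta_\gamma\|^2+\|\Delta_\alpha\|^2)=o_p(1)$.

By Chebyshev's inequality, $\hat\theta$ equals the average true score plus $o_p(n^{-1/2})$. The second moment bound also gives $\hat\varsigma=\varsigma+o_p(1)$. The central limit theorem completes the proof. ∎

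## C Deferred proofs from Section 7

*Proof of Theorem 2.* I proceed in three steps.

1. **Instances.** Take an even $L\ge\max(17n,k^2e^{k/128})$, and let $P$ be uniform on $\{1,\dots,L\}$. For a sign vector $h$ with $\sum_wh(w)=0$, draw $\tilde W$ uniformly from $\{w:h(w)=1\}$, independently of $W$. Its density is $1+h$, so $\alpha_0=h$ and $\bar M=6$ is valid.

   The learner outputs $h$ if its input consists of $k$ distinct points with binary outcomes and
$$
\sum_{i\le k}(1-y_i)h(w_i)\le-k/8 .
$$
Otherwise it outputs zero. On a regression sample with target $h$, the summands are i.i.d. in $[-1,1]$ with mean $-1/4$. Hoeffding's inequality gives $R_k(h)\le e^{-k/128}+k^2/L\le2e^{-k/128}$.

2. **Calls rarely succeed.** Draw $h$ uniformly. Condition on the data and on the procedure's internal randomness. Then $h$ is uniform among balanced sign vectors that equal one at the observed points $\tilde W_i$. Its average over the remaining points is at least $-n/(L-n)\ge-1/16$.

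   Fix an input with distinct points. Observed points $\tilde W_i$ contribute nonnegatively to the sum. The other points with $y_i=0$ contribute a sum of at most $k$ signs sampled without replacement, whose mean is at least $-k/16$. Hoeffding's inequality also holds for such samples (Hoeffding, 1963, Section 6). The call therefore returns $h$ with probability at most $e^{-k/512}$.

   Consider the calls that the procedure would make if every answer were zero. They are fixed under the conditioning. By the union bound, all answers are indeed zero with probability at least $7/8$.

3. **Risk.** On that event, the output is a function $g$ that is fixed under the conditioning. Let $D\in[0,1]$ be the fraction of points where $\mathrm{sign}(g)\ne h$, with $\mathrm{sign}(0)=1$. Then $\|g-h\|^2\ge D$. If $n'\le n$ distinct points $\tilde W_i$ were observed, each of the other $L-n'$ points takes either sign with probability at least $(L/2-n')/(L-n')$. Hence $\mathbb ED\ge1/2-n/L$. The average risk is at least $1/2-1/17-1/8>1/4$. ∎

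*Proof of Theorem 3.* Fix $f\in\mathcal B$ and a round $j$. Condition on earlier rounds and on this round's design and seed. Let $v_i^\circ=f(W_i)$ and $G(v)=\|a^\top v-\alpha_0\|^2$.

The update direction $\nabla_t=2\{a(W'_t)a(W'_t)^\top v_t-m(Z'_t,a)\}$ is conditionally unbiased for the gradient of the convex function $G$ at $v_t$. Since $|a^\top v_t|\le\Lambda$, mean square continuity gives
$$
\mathbb E|\nabla_t|^2\le8(\Lambda^2+\bar M)\sum_i\|a_i\|^2=\frac2\eta\sum_i\|a_i\|^2 .
$$
This step is the trace inequality of Singh (2021), applied to the weights.

Clipping is projection onto a cube containing $v^\circ$. Hence, by convexity,
$$
\mathbb E|v_{t+1}-v^\circ|^2\le\mathbb E|v_t-v^\circ|^2-2\eta\,\mathbb E\{G(v_t)-G(v^\circ)\}+2\eta\sum_i\|a_i\|^2 .
$$
Sum over $t$, and use Jensen's inequality and $\eta t_0\ge2k$:
$$
\mathbb E\,G(\bar v)\le G(v^\circ)+\sum_i\|a_i\|^2+\frac{|v_1-v^\circ|^2}{4k}.
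$$

Now remove the conditioning and write $e_j=\mathbb E\|g_j-\alpha_0\|^2$. The design is fresh, so $\mathbb E|v_1-v^\circ|^2\le2k\{e_{j-1}+e(f)\}$. Moreover,
$$
R_k(f)=\mathbb E\|a^\top v^\circ-f\|^2+\mathbb E\sum_i\|a_i\|^2 .
$$
By Minkowski's inequality, the first two terms in the bound on $\mathbb E\,G(\bar v)$ have expectation at most $\{\|f-\alpha_0\|+R_k(f)^{1/2}\}^2$. Taking the infimum over $f$ gives $e_j\le e_{j-1}/2+3\mathcal O_k/2$. Iterate from $e_0=\|\alpha_0\|^2\le\bar M$. ∎

*Proof of Theorem 4.* Condition on $g=g_{j-1}$. Since $\bar\omega\ge1$, the point $W^*$ has density $\nu=1-\lambda+\lambda\omega\in[3/4,5/4]$ with respect to $P$. Also $|Y^*|\le1+\Lambda/\lambda$.

For every bounded $\varphi$,
$$
\mathbb E[\{Y^*-g(W^*)\}\varphi(W^*)]=-\mathbb E\{g(W)\varphi(W)\}+\mathbb E\{\tilde A\varphi(\tilde W)\}=\langle\alpha_0-g,\varphi\rangle .
$$
The regression function is therefore $f'=g+(\alpha_0-g)/\nu$, and
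$$
|f'-\alpha_0|=\frac{\lambda|\omega-1|}\nu|g-\alpha_0|\le\frac{|g-\alpha_0|}{3\sqrt\kappa}.
$$
Assumption 4 gives $e_j\le e_{j-1}/9+r_k$. Finally, $|\alpha_0|\le\Lambda\omega$, so $e_0\le\Lambda^2\bar\omega$. Iterating proves the claim. ∎

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Annals of Statistics*, 39.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.

Bartl, D. and Mendelson, S. (2025). Do we really need the Rademacher complexities? arXiv preprint.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

Bruns-Smith, D. (2026). Two approaches to direct estimation of Riesz representers. arXiv:2603.20936.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, 56.

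Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Chen, Q., Cheng, K. Y., and Fang, Z. (2026). Debiased machine learning: Identification, estimation, and shape constraints. arXiv:2607.24472.

Chernozhukov, V., Newey, W., Quintas-Martínez, V., and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Chernozhukov, V., Newey, W., Quintas-Martínez, V., and Syrgkanis, V. (2022). RieszNet and ForestRiesz: Automatic debiased machine learning with neural nets and random forests. *ICML*.

Chernozhukov, V., Newey, W., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*, 90.

Chernozhukov, V., Newey, W., and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*, 110.

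Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2020). Adversarial estimation of Riesz representers. arXiv:2101.00009.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.

Lee, K. J. and Schuler, A. (2025). RieszBoost: Gradient boosting for Riesz regression. arXiv preprint.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: From density ratio to average treatment effect. *Econometrica*, 91.

Nguyen, T., Chen, Z., and Lee, J. (2021). Dataset meta-learning from kernel ridge-regression. *ICLR*.

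Singh, R. (2021). Kernel ridge Riesz representers: Generalization, mis-specification, and the counterfactual effective dimension. arXiv:2102.11076, revised 2024.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.
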